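# Estimating Learnability from Few Entries of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong and Valiant showed that the unexplained variance of a $d$-dimensional linear regression can be estimated from $o(d)$ examples, even when the covariance is unknown. Their estimator reads every feature of every example. We determine how much can be saved by an algorithm that pays only for the entries it reads, and that chooses them adaptively from a polynomially large table.

Consider Gaussian data with $\|\Sigma\|\le1$ and $\|\beta\|\le 1$, and a budget of $d^{\alpha}$ entries, where $2-\frac1{k-1}<\alpha<2-\frac1k$ for an integer $k\ge2$. We show that the minimax error converges to exactly $1/(2k^2)$. For well-conditioned covariances we determine the error up to a factor independent of $k$. Choosing entries rather than examples is worth exactly one additional moment of the spectrum. The lower bound rests on a hypercontractive inequality for adaptively observed Gaussian vectors.

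## 1 Introduction

How many numbers must one measure to find out whether a good linear predictor exists? Fitting a predictor in $d$ dimensions takes about $d$ examples, a table of about $d^2$ entries. Kong and Valiant [KV18] showed that its accuracy, the "learnability" of the data, can be estimated from a vanishing fraction of the rows of such a table. They also proved that the number of rows cannot be reduced much further.

That lower bound leaves room for a large saving. An algorithm could look at a few features of very many examples, and use what it sees to decide where to look next. For concreteness, take isotropic data. Then $\Theta(\sqrt d)$ examples are needed, and they contain $d^{3/2}$ entries. Yet, as we will see, $\tilde O(d)$ well-chosen entries suffice. When the covariance is unknown, the estimator of [KV18] reads nearly $d^2$ entries at high accuracy, while their lower bound does not even rule out $d$ entries.

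We close this gap, finding both the exponent of the budget and the limiting error.

### 1.1 Motivating Application: Paying per Measurement

The motivation in [KV18] is to judge the value of a dataset before collecting or buying it, for instance a panel of 20,000 genetic measurements. If each measurement has a price, the cost of a pilot study is its number of entries. The designer may then assay different genes in different patients, in stages. Our results say how accurate any such design can be, in a Gaussian model.

### 1.2 Summary of Results

Fix $\sigma\in[0,1)$. Call a centered Gaussian distribution of $(x,y)\in\mathbb R^d\times\mathbb R$ *admissible* if

$$x\sim N(0,\Sigma),\quad \sigma I\preceq\Sigma\preceq I,\quad y=\beta^Tx+\text{independent noise},\quad \|\beta\|\le1,\quad \mathrm{Var}(y)=1 .$$

The goal is to estimate the unexplained variance $1-\beta^T\Sigma\beta$.

There is a table of $n$ independent examples, with $d^2\le n\le d^{O(1)}$. All labels are free. A randomized algorithm may read $D$ feature entries, each chosen in the light of all earlier ones. Let $\mathrm{Err}_\sigma(D)$ be the infimum of the errors that can be guaranteed with probability $2/3$ for every admissible distribution. All limits are as $d\to\infty$.

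**Theorem 1.** *Fix an integer $k\ge2$, and suppose that*

$$d^{\,2-\frac1{k-1}}\log^4d\ \le\ D\ \le\ d^{\,2-\frac1k}/\log^5d .\tag{1}$$

*Then $\mathrm{Err}_0(D)\to \dfrac1{2k^2}$.*

**Corollary 1.** *Let $\sigma=0$, and fix $\epsilon<1/8$ such that $1/\sqrt{2\epsilon}$ is not an integer. Up to logarithmic factors, the number of entries necessary and sufficient for error $\epsilon$ is $d^{\,2-1/\lfloor1/\sqrt{2\epsilon}\rfloor}$.*

With a bounded condition number, the error decays geometrically in $k$. Write $r_\sigma=(1-\sqrt\sigma)/(1+\sqrt\sigma)$.

**Theorem 2.** *Fix $\sigma\in(0,1)$ and $k\ge2$. Under (1),*

$$2\sigma^{3/2}r_\sigma^{\,k}-o(1)\ \le\ \mathrm{Err}_\sigma(D)\ \le\ 2r_\sigma^{\,k-1}+o(1).$$

Finally, algorithms that read whole examples are a full step behind.

**Theorem 3.** *Let $\sigma=0$ and $k\ge3$. Under (1), every algorithm that spends its budget on complete rows has error at least $\frac1{2(k-1)^2}-o(1)$.*

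### 1.3 Related Work

Dicker [D14] estimated the unexplained variance from $O(\sqrt d)$ examples when the covariance is known. For unknown covariance, Verzelen and Gassiat [VG18] proved a lower bound by matching moments of a spectral measure.

The closest work is [KV18]. It estimates $\beta^T\Sigma^{k+1}\beta$ from about $d^{1-1/(k+1)}$ examples, and combines such moments by polynomial approximation. Building on [VG18], it shows that the sample complexity is $d^{1-\Theta(\sqrt\epsilon)}$, or $d^{1-\Theta(1/\log(1/\epsilon))}$ in the well-conditioned case. We take both polynomial approximation and moment matching from these papers. Later work on unknown covariance, such as [CLM24, HLP26], also observes complete examples. Lower bounds on the number of examples do not apply to an algorithm that touches more than $d$ rows.

Learning from a few attributes per example was introduced by Ben-David and Dichterman [BD98], and studied for regression in [CSS11, HK12, BHK16]. There the goal is to output a predictor. We know of no earlier bounds in this model for estimating learnability with unknown covariance. Our estimator is a power iteration with unbiased sparsification, an idea familiar from numerical linear algebra [LW17]. The difference is that the vector to be sparsified is never available to us.

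Our treatment of adaptivity (Lemma 2) is a Gaussian, weighted relative of the Fourier growth bounds for decision trees of Tal [T20] and of Sherstov, Storozhenko and Wu [SSW21]. Girish, Tal and Wu [GTW21] proved bounds of this kind by martingale induction on the degree, which is also our method. Such bounds underlie the $N^{1-1/k}$ lower bound for $k$-fold Forrelation [BS21]. The version we need depends on which directions were measured, and not only on how many. The two-replica formula in Appendix B.3 is standard in the low-degree method [KWB19].

### 1.4 Future Directions and Shortcomings

We keep $k$ fixed, and we do not describe the polylogarithmic windows between the ranges (1). The limiting constant for $\sigma>0$ is not determined. Our estimator is adaptive, and we do not know whether it has to be. The lower bound concerns reading entries. It would be interesting to extend it to protocols in which the holder of an example may send arbitrary bits.

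## 2 The Estimator

Let $b=\mathbf E[yx]=\Sigma\beta$, and define the moments

$$M_j=b^T\Sigma^{j-1}b=\beta^T\Sigma^{j+1}\beta,\qquad j\ge1 .$$

### 2.1 Intuition

A budget of $Pd$ entries buys $P$ complete rows. These give an unbiased estimate of $b$, or of $\Sigma u$ for a known $u$, whose squared norm is inflated by about $d/P$. After $k$ such steps we hold an estimate of $\Sigma^{k-1}b$ with squared norm $(d/P)^k$. Estimating its inner product with $b$ from $P$ more rows gives variance $(d/P)^k/P$.

If the vector had only $P$ nonzero coordinates, the same budget would pay for $d$ rows in the last step. The variance would fall to $(d/P)^k/d$. The task is therefore to keep every iterate sparse without adding variance. This calls for importance sampling of coordinates whose sizes are unknown, and we learn each size only as accurately as necessary.

### 2.2 Sparse Multiplication

Choose $P\in[1,d]$ so that $L=\log_2(d/P)$ is an integer.

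**Algorithm 1.**

*Input:* $Y=y$, or $Y=u^Tx$ for a unit vector $u$. In the second case the support of $u$ is read in every row used. The target is $\theta=\mathbf E[Yx]$.

1. Draw independent uniform variables $U_a\in[0,1]$, one for each feature $a$.
2. For $\ell=0,\dots,L-1$, take $\lceil C2^\ell P\log d\rceil$ fresh rows, and read in them the features with $U_a\le2^{-\ell}$. Say that $a$ *fires* at level $\ell$ if the mean of $Yx_a$ over these rows is at least $(2^\ell P)^{-1/2}$ in absolute value.
3. Let $\ell_a$ be the first level at which $a$ fires, or $L$ if there is none. Put $\pi_a=2^{-\ell_a}$, and *select* $a$ if $U_a\le\pi_a$.
4. For each selected $a$, compute the mean $\bar\theta_a$ of $Yx_a$ over a common set of $d$ fresh rows.

*Output:* $\hat\theta_a=\bar\theta_a/\pi_a$ if $a$ is selected, and $\hat\theta_a=0$ otherwise.

Firing is a property of the table, whether or not the feature is read, so $\pi$ is independent of $U$. Step 3 can nevertheless be carried out. A feature is selected exactly when $U_a\le2^{-L}$ or it fires at a level where it was read. In both cases $\pi_a$ is known.

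**Proposition 1.** *Algorithm 1 satisfies $\mathbf E\hat\theta=\theta$, $\mathrm{Cov}(\hat\theta)\preceq (C/P)I$ and $\mathbf E|\mathrm{supp}\,\hat\theta|\le6P$. It uses $O(d\log d)$ rows, and reads $O((P+|\mathrm{supp}\,u|)\,d\log^2d)$ entries in expectation.*

*Proof.* We have $\|\theta\|\le1$ and $\mathbf E[Y^2xx^T]\preceq3I$. Given $\pi$, the selections are independent of each other and of $\bar\theta$. Hence $\mathbf E[\hat\theta\mid\pi]=\theta$. Since $\pi_a\ge P/d$,

$$\mathrm{Cov}(\hat\theta\mid\pi)=\mathrm{Cov}(\bar\theta)+\mathrm{diag}\big((\pi_a^{-1}-1)\mathbf E\bar\theta_a^2\big)\preceq\tfrac6PI+\mathrm{diag}\big((\pi_a^{-1}-1)\theta_a^2\big).$$

By Bernstein's inequality, with probability $1-d^{-2}$ every level-$\ell$ mean is within $\frac12(2^\ell P)^{-1/2}$ of $\theta_a$, for all $a$ and $\ell$. On this event:

- If $\ell_a>0$, then $a$ did not fire at level $\ell_a-1$, so $\theta_a^2\le5\pi_a/P$. Thus $(\pi_a^{-1}-1)\theta_a^2\le5/P$ for every $a$.
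- If $\ell_a<L$, then $a$ fired at level $\ell_a$, so $\pi_a\le4P\theta_a^2$. Thus $\sum_a\pi_a\le5P$.

The complementary event adds at most $I/P$ to the covariance and at most $1$ to the expected support. Apart from the support of $u$, each level costs $O(Pd\log d)$ entries in expectation, and Step 4 costs $O(Pd)$. ∎

**Proposition 2.** *For fixed $k\ge1$, the moments $M_1,\dots,M_k$ can be estimated to within $o(1)$, with probability $1-o(1)$, from $d^{2-1/k}\log^4d$ entries.*

*Proof.* Let $u_1$ be the output of Algorithm 1 for $Y=y$. Let $u_{j+1}$ be $\|u_j\|$ times its output for $u=u_j/\|u_j\|$, or zero if $u_j=0$. Then $\mathbf Eu_j=\Sigma^{j-1}b$, and

$$\mathbf E\|u_{j+1}\|^2\le(1+Cd/P)\,\mathbf E\|u_j\|^2,\qquad \|\mathrm{Cov}(u_{j+1})\|\le\|\mathrm{Cov}(u_j)\|+(C/P)\,\mathbf E\|u_j\|^2 .$$

So $\mathbf E\|u_j\|^2=O((d/P)^j)$ and $\|\mathrm{Cov}(u_j)\|=O((d/P)^j/d)$. The mean of $y\,u_j^Tx$ over $d$ fresh rows is therefore an unbiased estimate of $M_j$ with variance $O((d/P)^j/d)$.

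Take $P=\Theta(d^{1-1/k}\log d)$. All $k$ variances are $o(1)$, and the expected cost is $O(d^{2-1/k}\log^3d)$. We stop if the budget is reached, which by Markov's inequality has probability $o(1)$. ∎

When $\Sigma=I$, the explained variance is $M_1$, so $d\log^4d$ entries suffice.

*Proof of the upper bounds in Theorems 1 and 2.* Under (1) we can estimate $M_1,\dots,M_{k-1}$, and hence $\beta^T\Sigma^2q(\Sigma)\beta$ for any fixed polynomial $q$ of degree $k-2$. Let $\nu$ be the spectral measure of $\Sigma$ at $\beta$, with an extra atom of mass $1-\|\beta\|^2$ at zero. It is a probability measure.

For $\sigma=0$, write the Chebyshev polynomial as $T_k(1-2t)=1-2k^2t+t^2q(t)$. It is bounded by $1$ on $[0,1]$, so integrating against $\nu$ gives

$$\Big|\beta^T\Sigma\beta-\frac{1+\beta^T\Sigma^2q(\Sigma)\beta}{2k^2}\Big|\le\frac1{2k^2}.$$

For $\sigma>0$, let $1-tq(t)$ be the Chebyshev polynomial of degree $k-1$ for the interval $[\sigma,1]$, normalized at zero. It is bounded by $2r_\sigma^{k-1}$ on that interval, and so is $t-t^2q(t)$. Integrate against $\nu$ again. ∎

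## 3 The Lower Bound

### 3.1 Intuition

Arrange variables on a path $0,1,\dots,k$. Even vertices are latent, odd vertices are features, and the label is a noisy copy of vertex $0$. The two hypotheses differ only in whether the last edge is present. They then agree on $M_1,\dots,M_{k-1}$, while their explained variances can differ by nearly $1/k^2$.

To hide the path, we replace its vertices by spaces of geometrically increasing dimension, and its edges by Gaussian matrices, which are nearly isometries. Without the last edge, all entries of these matrices are independent. The last edge is planted in a direction that can be found only by multiplying through all the earlier matrices. An algorithm that reads $pd^2$ entries collects a squared signal of about $dp^k$, which suggests the threshold $p=d^{-1/k}$.

### 3.2 The Hard Instances

Fix $k\ge2$. Fix $s,\tau>0$ with $s\ge\sigma$ and $s+\tau<1$. Fix $\kappa>0$ with $\kappa^2<\tau/k$ or $\kappa^2\le s$. Finally fix a small $\rho\in(0,\frac12)$.

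Layer $0$ has dimension $d_0=1$, and layer $l\in\{1,\dots,k\}$ has dimension $d_l=\lfloor\rho^{2(k-l+1)}d\rfloor$. The edge weights are $w_1=w_k=1/\sqrt2$, and $w_l=1/2$ otherwise.

Let $Z_l\in\mathbb R^{d_l\times d_{l-1}}$, $\xi_l\in\mathbb R^{d_l}$ and $v_k\in\mathbb R^{d_k}$ have independent standard Gaussian entries. Put $v_0=1$ and, for $1\le l<k$,

$$v_l=\sqrt{\tfrac{1-\rho}{d_{l-1}}}\;Z_lv_{l-1}+\sqrt{1-\tfrac{1-\rho}{d_{l-1}}\,v_{l-1}^Tv_{l-1}}\;\;\xi_l .\tag2$$

Complex square roots are allowed in (2). They occur only outside the event

$$\mathcal G=\{\text{every }v_l\text{ is real and }|\,\|v_l\|^2/d_l-1|\le\rho\}.$$

If $v_1,\dots,v_{l-1}$ satisfy these conditions, then $v_l$ is conditionally standard Gaussian. Hence $\Pr(\mathcal G^c)\le e^{-\Omega(d)}$.

Define $\mu=w_kv_kv_{k-1}^T/(\rho\sqrt{d_{k-1}})$. For $z\in\{0,1\}$, put

$$W_l=\frac{w_lZ_l}{\sqrt{d_l}}\quad(l<k),\qquad W_k=\frac{\rho\,(Z_k+z\mathbf 1_{\mathcal G}\,\mu)}{\sqrt{d_k}} .$$

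Let $W$ be the symmetric block tridiagonal matrix with zero diagonal blocks and with $W_l$ in block $(l,l-1)$.

An example from *instance $z$* is generated as follows. Draw $g$, standard Gaussian on the even layers and zero on the odd layers. The vector $Wg$ lives on the odd layers, and we pad it with zeros to dimension $d$. Set

$$x=\sqrt\tau\,Wg+N(0,sI),\qquad y=\kappa g_0+N(0,1-\kappa^2).$$

Given $W$, the examples are independent and Gaussian.

**Proposition 3.** *Let $\varsigma=s/(s+\tau)$. There are numbers $\mathrm{val}_0,\mathrm{val}_1$, independent of $\rho$ and $d$, with*

$$|\mathrm{val}_0-\mathrm{val}_1|=\Delta:=\frac{4\kappa^2\sqrt\varsigma\;r_\varsigma^k}{1-r_\varsigma^{2k}},$$

*such that the following holds for all small $\rho$. With probability $1-o(1)$, instance $z$ is admissible and has $\beta^T\Sigma\beta=\mathrm{val}_z+O(\sqrt\rho)$. The implied constant does not depend on $\rho$.*

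**Proposition 4.** *Suppose an algorithm reads at most $d^{2-1/k}/\log^5d$ entries, or at most $d^{1-1/(k+1)}/\log^5d$ complete rows. Then its acceptance probabilities on the two random instances differ by $o(1)$, uniformly over algorithms.*

These propositions are proved in Appendices A and B.

*Proof of the lower bounds in Theorems 1–3.* Suppose an estimator has error $\epsilon<\Delta/2$ with probability $2/3$, for infinitely many $d$. Take $\rho$ small, and compare the estimated explained variance with $(\mathrm{val}_0+\mathrm{val}_1)/2$. By Proposition 3 this test has advantage $1/3-o(1)$, contradicting Proposition 4. The error is therefore at least $\Delta/2-o(1)$.

For Theorem 1, let $s\to0$, $\tau\to1$ and $\kappa^2\to1/k$, so that $\Delta\to1/k^2$. For Theorem 2, take $s=\kappa^2=\sigma$ and let $\tau\to1-\sigma$. For Theorem 3, use the complete-row case of Proposition 4 with $k-1$ in place of $k$. ∎

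## A Proof of Proposition 3, the Gap in Learnability

Both appendices use the following fact [V10, Corollary 5.35]. For $m\ge m'$, the singular values of an $m\times m'$ standard Gaussian matrix lie within $\sqrt{m'}+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$.

Let $e_0$ be the unit vector of layer $0$. From the definition of $(x,y)$, we have $sI\preceq\Sigma\preceq(s+\tau\|W\|^2)I$ and

$$\beta^T\Sigma\beta=\kappa^2e_0^T\frac{\tau W^2}{s+\tau W^2}e_0,\qquad\|\beta\|^2=\kappa^2e_0^T\frac{\tau W^2}{(s+\tau W^2)^2}e_0 .\tag3$$

**Reduction to a path.** With probability $1-o(1)$, each $Z_l/\sqrt{d_l}$ is within $2\rho$ of an isometry $O_l$ in operator norm. Put $e_l=O_le_{l-1}$ for $l<k$, and $e_k=v_k/\|v_k\|$.

On $\mathcal G$, the coefficient of $\xi_l$ in (2) is $O(\sqrt\rho)$. By induction, with probability $1-o(1)$, we have $\|v_l/\sqrt{d_l}-e_l\|=O(\sqrt\rho)$. Thus $\|W-W^*\|=O(\sqrt\rho)$, where $W^*$ has blocks $w_lO_l$ for $l<k$ and last block $zw_ke_ke_{k-1}^T$. Replacing $W$ by $W^*$ changes the quantities in (3) by $O(\sqrt\rho)$, because $s>0$ is fixed.

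The span of $e_0,\dots,e_k$ is invariant under $W^*$. On it, $W^*$ is the adjacency matrix of the path with weights $w_1,\dots,w_{k-1},zw_k$. The vector

$$(1,\ \sqrt2\cos\theta,\ \dots,\ \sqrt2\cos(k-1)\theta,\ \cos k\theta)$$

is an eigenvector with eigenvalue $\cos\theta$, provided $\sin k\theta=0$ when $z=1$, or $\cos k\theta=0$ when $z=0$. Its squared norm is $k$, except that it is $2k$ for $\theta\in\{0,\pi\}$. When $z=0$, the one remaining eigenvector is $e_k$.

The path matrix therefore has norm at most $1$. Its entries are the norms of the blocks of $W^*$, so $\|W^*\|\le1$. Hence $\Sigma\preceq I$ for small $\rho$.

**The two spectral measures.** Consider the lattices $\frac\pi k\mathbb Z$ and $\frac\pi k(\mathbb Z+\frac12)$ modulo $\pi$. A shift by $\pi/2$ either fixes them or exchanges them. So the spectral measure of $(W^*)^2$ at $e_0$ is the law of $\sin^2\theta$, with $\theta$ uniform on one lattice for $z=0$ and on the other for $z=1$.

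We have

$$\sum_{j=0}^{k-1}\csc^2\frac{\pi(j+1/2)}k=k^2,\qquad\sum_{j=1}^{k-1}\csc^2\frac{\pi j}k=\frac{k^2-1}3 .$$

It follows that the second expression in (3), evaluated at $W^*$, is at most $\kappa^2\min\{k/\tau,\,1/(4s)\}<1$. This proves admissibility.

Finally, the Poisson kernel gives

$$\frac{s}{s+\tau\sin^2\theta}=\sqrt\varsigma\sum_{m\in\mathbb Z}r_\varsigma^{|m|}e^{2im\theta}.$$

Its averages over the two lattices are $\sqrt\varsigma\,(1\pm r_\varsigma^k)/(1\mp r_\varsigma^k)$. Their difference, multiplied by $\kappa^2$, is $\Delta$. ∎

## B Proof of Proposition 4, Indistinguishability

Constants $C,c$ may now depend on all fixed parameters, including $\rho$. Let $D=d^{2-1/k}/\log^5d$, or $D=d^{2-1/(k+1)}/\log^5d$ in the complete-row case. Put

$$P=\frac{D\log^2d}d,\qquad p=\frac Pd,\qquad h=\lceil\sqrt D\rceil,\qquad J=\lceil h\log^2d\rceil .$$

Note that $J\le d^{1-c}$.

Each matrix $Z_l$ joins an odd layer to an even layer $l'$. For a feature $a$ in that odd layer, let $Z_{l,a}\in\mathbb R^{d_{l'}}$ be the row or column of $Z_l$ indexed by $a$. We call it a *block*. The blocks partition the standard Gaussian vector $Z=(Z_1,\dots,Z_k)$, which has dimension $N=\Theta(d^2)$.

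Write $g_{i,l'}$ for the latent vector of example $i$ in layer $l'$. When discussing $Z_l$, put $\hat g_i=g_{i,l'}/\sqrt{d_{l'}}$ if $l\ge2$, and $\hat g_i=g_{i,0}/\sqrt{d_1}$ if $l=1$. For a set $S$ of examples, let $G_S$ have rows $\hat g_i$, $i\in S$.

Let $\eta=s/2$, and let $\mathcal E$ be the event that

- $|g_{i,0}|\le\log d$ for all $i$, and
- $\|G_SG_S^T-I\|\le\eta/4$ for all $l\ge2$ and all $|S|\le d/\log^2d$.

A union bound gives $\Pr(\mathcal E)=1-o(1)$.

Let $\varphi\in\{0,1\}$ be the algorithm's output. With expectations taken under instance $0$, define the entire function

$$f(z)=\mathbf E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal G}\,\varphi\,\exp\big(z\langle\mu,Z_k\rangle-z^2\langle\mu,\mu\rangle/2\big)\big]=\sum_{j\ge0}f_jz^j .$$

The pairing $\langle\cdot,\cdot\rangle$ is bilinear throughout, with no conjugation. Since $\mu$ is independent of $Z_k$, the two acceptance probabilities are $f(0)+o(1)$ and $f(1)+o(1)$.

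The proof has two ingredients, established in B.3 and B.4:

$$\sum_{j=1}^J2^j|f_j|=o(1),\tag4$$

$$|f(z)|\le e^{Ch\log d}\quad\text{whenever }|\mathrm{Im}\,z|\le c .\tag5$$

*Proof of Proposition 4.* Consider the fixed convex domain $\{|z|<2,\ |\mathrm{Im}\,z|<c\}$. On it, the function $f(z)-\sum_{j\le J}f_jz^j$ is bounded by $e^{Ch\log d}+2$, and it vanishes at $0$ to order greater than $J$.

Map the domain conformally onto the unit disc, fixing $0$, and apply the Schwarz lemma. The value of this function at $z=1$ is at most $(e^{Ch\log d}+2)\,e^{-c'J}=o(1)$ in modulus, for a constant $c'>0$. Together with (4), this gives $f(1)-f(0)=o(1)$. ∎

### B.1 Reading Entries as a Gaussian Exploration

A *Gaussian exploration* of $Z$ is a filtration $\mathcal F_0\subset\dots\subset\mathcal F_T$ such that:

- Given $\mathcal F_t$, $Z$ has law $N(\hat Z_t,I-Q_t)$, where $\hat Z_0=0$, $Q_0=0$, and $Q_t$ is $\mathcal F_{t-1}$-measurable.
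- Given $\mathcal F_{t-1}$, the increment $\hat Z_t-\hat Z_{t-1}$ has law $N(0,Q_t-Q_{t-1})$.

It *uses the dictionary* $\Psi$, a fixed finite set of vectors, if there are $\mathcal F_{t-1}$-measurable weights $\nu_t(\psi)\ge0$ with

$$Q_t-Q_{t-1}\preceq\sum_{\psi\in\Psi}\nu_t(\psi)\psi\psi^T,\qquad \tilde Q_t:=\frac IN+\sum_{t'\le t}\sum_{\psi\in\Psi}\nu_{t'}(\psi)\psi\psi^T\preceq3I .$$

Let $S_a$ be the set of examples in which feature $a$ is read.

**Lemma 1.** *Condition on latent vectors satisfying $\mathcal E$. Under instance $0$, the algorithm's run can be generated inside a Gaussian exploration that uses a dictionary of size $d^{O(1)}$. The matrices $Q_T,\tilde Q_T$ are block diagonal, with blocks $Q_{l,a},\tilde Q_{l,a}$, and:*

*(a) $\sum_a\tilde Q_{1,a}\le CP$, and $\sum_a\mathrm{tr}\,\tilde Q_{l,a}\le CPd$ for $l\ge2$. In the complete-row case, also $\tilde Q_{1,a}\le Cp$ for every $a$.*

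*(b) If $l\ge2$ and $|S_a|\le d/\log^2d$, then $Q_{l,a}\preceq\sum_{i\in S_a}\hat g_i\hat g_i^T$.*

*Proof.* Put the labels and the algorithm's coins in $\mathcal F_0$, and assume no entry is read twice. The entry $x_{ia}$ is $N(0,s)$ noise plus at most two terms $\hat g_i^TZ_{l,a}$, with coefficients at most $1$. It therefore suffices to supply each of these terms with independent $N(0,\eta)$ noise.

*The case $l=1$.* Here we supply exactly that observation. The block is a scalar, and we use its coordinate vector as the dictionary element. Gaussian conditioning gives $Q_{1,a}\le\min\{1,C|S_a|\log^2d/d\}$.

*The case $l\ge2$.* Direct conditioning would move the posterior mean in directions that depend on the earlier queries. We avoid this by revealing slightly more.

While the current set $S$ of examples read for the block has size at most $d/\log^2d$, maintain two noise vectors with laws

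$$\zeta_S\sim N\big(0,(1+\tfrac\eta2)I-G_SG_S^T\big),\qquad \zeta'_S\sim N\big(0,G_SG_S^T-(1-\tfrac\eta2)I\big).$$

Both covariances are positive definite on $\mathcal E$, and they are consistent under restriction of $S$. When $S$ grows, extend each vector independently by its conditional law. Reveal $o_S=G_SZ_{l,a}+\zeta_S$ and $\zeta_S'$, and give the algorithm $o_S+\zeta'_S$.

Along any transcript, the conditional densities multiply to the Gaussian densities for the set $S$ that the transcript determines. We may therefore compute as though $S$ were fixed. The two covariances add up to $\eta I$, so the algorithm receives answers with the correct law.

Moreover, $o_S$ has covariance $(1+\frac\eta2)I$. The posterior of the block thus has mean $G_S^To_S/(1+\frac\eta2)$ and covariance $I-G_S^TG_S/(1+\frac\eta2)$. Each query adds $\hat g_i\hat g_i^T/(1+\frac\eta2)$ to $Q$. We put all the vectors $\hat g_i$, in every block, into the dictionary. This proves (b).

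When a block is queried more than $d/\log^2d$ times, reveal it completely and answer later queries with fresh noise. The increment of $Q$ is at most the identity on that block, and we charge it to the coordinate vectors. For each $l$ this happens to at most $P$ blocks, so $\sum_a\mathrm{tr}\,\tilde Q_{l,a}\le1+D+Pd$. Also $\tilde Q_T\preceq3I$. This proves (a). ∎

### B.2 The Price of Adaptivity

Let $H_j(u;Z)$ be the coefficient of $z^j$ in $\exp(z\langle u,Z\rangle-z^2\langle u,u\rangle/2)$. It is homogeneous of degree $j$ in $u$. Hence there is a unique linear map $A\mapsto H(A)$ on symmetric tensors of order $j$ with $H(u^{\otimes j})=H_j(u;Z)$. Put

$$F_Q(A)=\langle A,Q^{\otimes j}A\rangle/j!\,.$$

For a non-adaptive exploration, $F_{Q_T}(A)$ is the second moment of $\mathbf E[H(A)\mid\mathcal F_T]$. The next lemma shows that adaptivity costs only a logarithm per degree.

**Lemma 2.** *Suppose a Gaussian exploration uses the dictionary $\Psi$, and $N,|\Psi|,j\le d^{O(1)}$. For every real symmetric tensor $A$ of order $j$,*

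$$\mathbf E\,\big|\mathbf E[H(A)\mid\mathcal F_T]\big|\le(C\log d)^{j/2}\sup_{Q}F_Q(A)^{1/2},$$

*where $Q$ ranges over the possible values of $\tilde Q_T$.*

*Proof.* Insert independent Brownian bridges between the steps, and interpolate $Q_t$ and $\tilde Q_t$ linearly. Then $\hat Z_t$ is a continuous martingale with quadratic variation $Q_t$. Write $\nu_t$ for $\nu_{\lceil t\rceil}$.

Define $X_t(A)$, linear in $A$, by letting $X_t(u^{\otimes j})$ be the coefficient of $z^j$ in $\exp(z\langle u,\hat Z_t\rangle-z^2u^TQ_tu/2)$. Then $X_T(A)=\mathbf E[H(A)\mid\mathcal F_T]$.

Write $F_t=F_{\tilde Q_t}$, and let $A\psi$ be the contraction of $A$ with $\psi$. Itô's formula gives $dX_t(A)=\langle\chi_t,d\hat Z_t\rangle$, where $\langle\chi_t,\psi\rangle=X_t(A\psi)$ for every vector $\psi$. Consequently,

$$d[X(A)]_t\le\sum_{\psi}X_t(A\psi)^2\,\nu_t(\psi)\,dt,\qquad dF_t(A)=\sum_\psi F_t(A\psi)\,\nu_t(\psi)\,dt .\tag6$$

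Let $\Lambda(A)=\sup_t|X_t(A)|/F_t(A)^{1/2}$, with $\Lambda(0)=0$, and let $q=\log d$. We prove by induction on $j$ that $\|\Lambda(A)\|_q\le(C\sqrt q)^j$. This implies the lemma. The case $j=0$ is trivial.

For $j\ge1$ and $A\ne0$, put $\Lambda'=\max_\psi\Lambda(A\psi)$. By (6), $[X(A)]_t\le\Lambda'^2F_t(A)$. By the induction hypothesis, $\|\Lambda'\|_q\le|\Psi|^{1/q}(C\sqrt q)^{j-1}$.

A continuous martingale $X$ starting at zero satisfies $\|\sup|X|\|_q\le C_0\sqrt q\,\|[X]^{1/2}\|_q$ for $q\ge2$, with $C_0$ absolute [BY82]. Stop $X(A)$ at the first time $T_m$ at which $F_t(A)=2^mF_0(A)$, or at $T$ if there is no such time. Then

$$\Big\|\sup_{t\le T_m}|X_t(A)|\Big\|_q\le C_0\sqrt q\,\big(2^mF_0(A)\big)^{1/2}\|\Lambda'\|_q .$$

Since $I/N\preceq\tilde Q_t\preceq3I$, every time $t$ satisfies $2^{m-1}F_0(A)\le F_t(A)<2^mF_0(A)$ for some $1\le m\le m^*:=1+j\log_2(3N)$. Summing $q$th powers over $m$ gives

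$$\|\Lambda(A)\|_q\le\sqrt2\,C_0\sqrt q\,(m^*|\Psi|)^{1/q}(C\sqrt q)^{j-1}.$$

The factor $(m^*|\Psi|)^{1/q}$ is bounded, so the induction closes for large $C$. ∎

### B.3 Proof of (4), the Low-Order Coefficients

We have $f_j=\mathbf E[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal G}\,\varphi\,H_j(\mu;Z_k)]$.

**Removing the truncation.** Let $\Gamma$ be one plus the Euclidean norm of $(Z,\xi,v_k)$. By (2), $\|v_l\|\le2\Gamma(1+\|v_{l-1}\|)$. Hence $|H_j(\mu;Z_k)|\le(C\Gamma)^{(k+1)j}$, which has $L^2$ norm at most $d^{Cj}$ for $j\le J$. Since $J\log d=o(d)$, Cauchy–Schwarz gives

$$f_j=\mathbf E[\mathbf 1_{\mathcal E}\,\varphi\,\Pi_j(Z)]+O(e^{-cd}),\qquad\Pi_j(Z):=\mathbf E[H_j(\mu;Z_k)\mid Z].$$

**The Hermite expansion of $\Pi_j$.** Let $u_l,\tilde u_l\in\mathbb R^{d_l}$ be auxiliary standard Gaussian vectors, independent of each other and of everything else. Put $u_0=1$, $\omega_l=u_l+i\tilde u_l$ and $c_l=\sqrt{(1-\rho)/d_{l-1}}$.

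For every polynomial $\phi$, complex vector $v$ and fixed $Z_l$,

$$\mathbf E_{\xi_l}\,\phi\Big(c_lZ_lv+\sqrt{1-c_l^2v^Tv}\;\xi_l\Big)=\sum_{m\le\deg\phi}\mathbf E\big[\phi(u_l)\,H_m(c_l\omega_lv^T;Z_l)\big].\tag7$$

To verify this, use the generating function $\phi(u)=e^{t^Tu-\|t\|^2/2}$. For it, $\mathbf E[\phi(u_l)K(\omega_l)]=K(t)$ for every polynomial $K$. Both sides of (7), summed over all $m$, then equal $\exp(c_lt^TZ_lv-c_l^2\|t\|^2v^Tv/2)$. Comparing coefficients of $t$ proves (7) for each Hermite polynomial, and hence for all $\phi$.

The $m$th term of (7) has degree $m$ in $v$. Applying (7) for $l=k-1,\dots,1$ therefore yields

$$\Pi_j(Z)=\sum_{0\le j_1\le\dots\le j_k=j}\ \mathbf E_{u,\tilde u}\prod_{l=1}^kH_{j_l}(\mu_l;Z_l),\tag8$$

where $\mu_l=c_l\omega_lu_{l-1}^T$ for $l<k$, and $\mu_k=w_ku_ku_{k-1}^T/(\rho\sqrt{d_{k-1}})$. The monotonicity of the degrees in (8) is what makes the construction work.

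Each term of (8) is $H(A)$ for a symmetric tensor $A$ of order $j_1+\dots+j_k\le kj$. The tensor is real, by the symmetry $\tilde u\mapsto-\tilde u$.

Fix a possible value $Q$ of $\tilde Q_T$, and let primes denote an independent copy of the auxiliary variables. Since $Q$ is block diagonal,

$$F_Q(A)=\mathbf E\prod_{l=1}^k\frac{R_l^{j_l}}{j_l!},\qquad R_l=\langle\mu_l,Q\mu_l'\rangle .\tag9$$

This follows by extracting coefficients from $\langle\alpha^{\otimes m},Q^{\otimes m}\alpha'^{\otimes m}\rangle=\langle\alpha,Q\alpha'\rangle^m$, with $\alpha=\sum_lt_l\mu_l$ and $\alpha'=\sum_lt'_l\mu'_l$.

**Lemma 3.** *For $2\le m\le d$,*

$$\|R_1\|_m\le C\sqrt{m(P+m)},\qquad\|R_l\|_m\le Cm\sqrt{(P+m)/d}\quad(l\ge2).$$

*In the complete-row case, also $\|R_1\|_m\le Cp\sqrt{md}$.*

*Proof.* After splitting into real and imaginary parts, we may assume that all vectors are independent real standard Gaussians. For such vectors we use two standard bounds: $\|\alpha^TB\gamma\|_m\le Cm\|B\|_F$, and $\|\gamma^TB\gamma\|_m\le C(\mathrm{tr}B+m\|B\|)$ when $B\succeq0$.

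Up to a constant, $R_1=\sum_a\tilde Q_{1,a}\alpha_a\alpha_a'$. Conditioning on $\alpha$ gives

$$\|R_1\|_m\le C\sqrt m\,\Big\|\sum_a\tilde Q_{1,a}^2\alpha_a^2\Big\|_m^{1/2}.$$

Both claims about $R_1$ now follow from Lemma 1(a) and $\tilde Q_{1,a}\le3$.

For $l\ge2$, let $\alpha$ be the factor of $\mu_l$ on the odd layer, and $\gamma$ the factor on the even layer. Up to a constant,

$$R_l=\frac1d\sum_a\alpha_a\alpha_a'\,\gamma^T\tilde Q_{l,a}\gamma' .$$

This is bilinear in $(\alpha',\gamma')$, so

$$\|R_l\|_m\le\frac{Cm}d\,\Big\|\gamma^T\Big(\sum_a\alpha_a^2\tilde Q_{l,a}^2\Big)\gamma\Big\|_m^{1/2}.$$

Integrate first over $\gamma$ and then over $\alpha$, using $\tilde Q_{l,a}\preceq3I$ and Lemma 1(a). The norm under the square root is at most

$$C\,\Big\|\sum_a\alpha_a^2\,\mathrm{tr}\,\tilde Q_{l,a}+m\|\alpha\|^2\Big\|_m\le C(Pd+md).\qquad∎$$

**Summing the terms.** Apply Hölder's inequality to (9), and Lemma 3 with $m=kj_l$. Factors with $j_l=0$ are read as $1$. We obtain

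$$F_Q(A)\le C^j\Big(\frac{P+j_1}{j_1}\Big)^{j_1/2}\prod_{l=2}^k\Big(\frac{P+j_l}d\Big)^{j_l/2}.$$

There are two cases.

1. Suppose $j\le P$. Since $j_1\le j_l$ for all $l$,
$$F_Q(A)\le C^j(Pp^{k-1})^{j_1/2}\,p^{(j-j_1)/2}.$$
Here $Pp^{k-1}=dp^k=\log^{-3k}d$. In the complete-row case, the second bound on $R_1$ replaces this quantity by $dp^{k+1}=\log^{-3(k+1)}d$.

2. Suppose $P<j\le J$. The first factor is at most $e^{P/2}\le e^j$. The factor with $l=k$ is at most $(2J/d)^{j/2}$, and the others are at most $1$.

Both $p$ and $J/d$ are polynomially small. In all cases, therefore, $F_Q(A)\le C^j(\log d)^{-3kj/2}$.

The sum (8) has at most $(j+1)^{k-1}$ terms, and $\varphi$ is $\mathcal F_T$-measurable. Lemmas 1 and 2 now give, for $1\le j\le J$,

$$|f_j|\le C^j(\log d)^{kj/2}(\log d)^{-3kj/4}+O(e^{-cd})=\big(C\log^{-k/4}d\big)^j+O(e^{-cd}).$$

Summing over $j$ proves (4). ∎

### B.4 Proof of (5), Growth in a Strip

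Given $\mathcal F_T$, the matrices $Z_l$ are independent, and $\mu$ does not involve $Z_k$. Integrating out $Z_k$ gives

$$f(z)=\mathbf E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal G}\,\varphi\,e^{zX-z^2V/2}\big],\qquad X=\langle\mu,\hat Z_T\rangle,\quad V=\langle\mu,Q_T\mu\rangle .$$

For $z=t+it'$, the exponential has modulus $e^{tX-t^2V/2}\,e^{t'^2V/2}$. By the tower property, the first factor has mean $1$ given the latent vectors and $v_1,\dots,v_k$. We bound $V$ in terms of those variables alone.

Of $v_{k-1}$ and $v_k$, let $\alpha$ be the one on an odd layer and $\gamma$ the other. Then

$$V\le\frac Cd\sum_a\alpha_a^2\,\gamma^TQ_{k,a}\gamma .$$

At most $h$ features are read more than $h$ times. For these we use $Q_{k,a}\preceq I$, and for the others we use Lemma 1(b). On $\mathcal E\cap\mathcal G$ this gives

$$V\le V^*:=C\max_{|B|=h}\sum_{a\in B}\alpha_a^2+C\max_{|S|=h}\sum_{i\in S}(\hat g_i^T\gamma)^2 .$$

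Thus $|f(z)|\le\mathbf E[\mathbf 1_{\mathcal G}\,e^{t'^2V^*/2}]$.

Restricted to $\mathcal G$, the law of $\alpha$ is dominated by the standard Gaussian law. Given $v_1,\dots,v_k$ in $\mathcal G$, the variables $\hat g_i^T\gamma$ are independent centered Gaussians of variance at most $2$. So if $|t'|$ is at most a small constant, each pair $(B,S)$ contributes at most $4^h$ to this expectation. There are at most $(dn)^h$ pairs, and $n\le d^{O(1)}$. This proves (5), and completes the proof of Proposition 4. ∎
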